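# The Price of a Chain in the Lattice of Clusterings: Sum of Squares Error and Its Decrease

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal clusterings with different numbers of clusters need not be nested, so a hierarchical algorithm, which returns a chain in the lattice of clusterings, cannot match all of them. We study this unavoidable loss for Euclidean data of unrestricted dimension. For random chains, judged by their expected Sum of Squares Error at every number of clusters, we show that the worst-case ratio to the optimum equals a constant $\kappa$ defined by successive projections onto affine subspaces. We prove $4.2\le\kappa<6.5$. On binary data the same ratio is exactly $3.5911\ldots$, the root of $\rho\ln\rho=\rho+1$. For deterministic chains on general data we place the worst-case ratio between $4.2$ and $23.4$. For the decrease of the error from its one-cluster value, that is, the explained variance, no constant ratio is possible: the worst-case loss on at most $n$ points is $\Theta(\log n/\log\log n)$.

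## 1. Introduction

The Sum of Squares Error (SSE) is the functional behind K-means. When the number $K$ of clusters is unknown, it is common to compute a chain of clusterings, one for each $K$, and to inspect the functional along it.

Rebagliati (2013) proved that, under mild conditions, SSE is strictly monotone along every chain, and bounded its differences by singular values of the data. Hence $K$ cannot be chosen by minimizing the functional, and model validation has to use the shape of the curve instead. The same paper notes that the minimizers for different $K$ need not form a chain. The curve that a chain displays is therefore not the optimal one.

Our purpose is to find how far from optimal the best chain can be. There are three groups of results.

* **Random chains** (theorem 4). The worst-case ratio between the expected and the optimal SSE equals a constant $\kappa$ whose definition involves only orthogonal projections. Any walk between affine subspaces gives a merging procedure, and conversely any family of affine subspaces can be simulated by a dataset on which no chain beats the best walk. We obtain $4.2\le\kappa\le 9/\ln4<6.5$. For binary data we obtain the exact ratio $\rho_*=3.5911\ldots$
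* **Deterministic chains** (theorems 8 and 9). With exactly $K$ clusters the worst-case ratio lies between $\kappa$ and $12+8\sqrt2<23.4$. With $O(K/\varepsilon)$ clusters the bounds $9/\ln4+\varepsilon$ and, for binary data, $\rho_*+\varepsilon$ are attained. No constant-factor increase in the number of clusters improves on $\kappa$, or on $\rho_*$ for binary data.
* **Differences** (theorem 10). For the explained variance the worst-case loss is $\Theta(\log n/\log\log n)$, for both deterministic and random chains.

We do not determine the numerical value of $\kappa$, nor the exact deterministic ratio with $K$ clusters.

### 1.1. Related Literature

Chains that are within a constant factor at every $K$ were constructed by Dasgupta & Long (2005) for K-center, and by Plaxton (2006) and Lin et al. (2010) for K-median and K-means. The best possible factor is called the *price of hierarchy*. Arutyunova & Röglin (2022) determined it for K-center, radius and diameter. For K-median, Nikoleit et al. (2026) recently gave the first nontrivial lower bound, $1.618$. For SSE the smallest upper bound known to us is $32$ (Großwendt, 2020), and we know of no lower bound beyond what small examples give.

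We use several ideas from other work. Geometric thresholds with a random offset are standard (Dasgupta & Long, 2005; Lin et al., 2010), and they produce the number $\rho_*$ in the minimum latency problem (Goemans & Kleinberg, 1998). Merging through the clusters of earlier optimal solutions, and hard instances with rapidly growing cluster sizes, appear for radius and diameter in (Arutyunova & Röglin, 2022). The first inequality of lemma 1 is an affine form of the quantum union bound (Gao, 2015; Khabbazi Oskouei et al., 2019). Lemma 6 is a finite version of the positive definite functions on free products of Bożejko (1986). The covering graph in theorem 7 is the one used by Arzhantseva et al. (2012).

Section 2 defines and bounds $\kappa$. Section 3 treats the Sum of Squares Error and section 4 its decrease.

## 2. Definitions and Preliminaries of Linear Algebra

A dataset consists of $n$ distinct points, the rows of $\mathbf X\in\mathbb R^{n\times d}$. It is *binary* if all entries are $0$ or $1$. A *chain* is a sequence of clusterings $\mathcal C_1=\top,\mathcal C_2,\dots,\mathcal C_n=\bot$ in which $\mathcal C_K$ has $K$ clusters and is refined by $\mathcal C_{K+1}$. We put $\mathcal C_K=\bot$ for $K>n$.

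Let $\mathbf H_{\mathcal C}(x,y)=1/|C|$ if $x,y$ lie in the same cluster $C$, and $0$ otherwise. This matrix is an orthogonal projection and is doubly stochastic. With the Frobenius norm,
$$\mathrm{SSE}(\mathcal C)=\|\mathbf X-\mathbf H_{\mathcal C}\mathbf X\|^2=\tfrac n2\,\mathbb E\|x-y\|^2, \tag{1}$$
where $x$ is a uniform point and $y$ is uniform in the cluster of $x$. We write $\mathrm{OPT}_K$ for the minimum over clusterings with $K$ clusters.

If $\mathcal C'$ refines $\mathcal C$ then $\mathbf H_{\mathcal C}\mathbf H_{\mathcal C'}=\mathbf H_{\mathcal C}$ (Rebagliati, 2013, lemma 4). Thus $\mathbf H_{\mathcal C}\preceq\mathbf H_{\mathcal C'}$ and $\mathrm{SSE}(\mathcal C')\le\mathrm{SSE}(\mathcal C)$. In particular, any nested family of clusterings extends to a chain in which $\mathcal C_K$ is at least as good as every member with at most $K$ clusters. We use this without further mention.

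**Definition 1** (Price). The *randomized price* is
$$\sup_{\mathbf X}\ \min_{\text{random chains}}\ \max_{K<n}\ \frac{\mathbb E\,\mathrm{SSE}(\mathcal C_K)}{\mathrm{OPT}_K}.$$
The *deterministic price* is defined in the same way with a single chain.

**Definition 2** (Configuration). A *configuration* consists of affine subspaces $A_1,\dots,A_L$ of a Euclidean space and positive numbers $o_t\ge\mathrm{dist}(0,A_t)^2$. A *word* $w=(t_1,\dots,t_l)$ over $\{1,\dots,L\}$ defines a walk: $D_0=0$, and $D_i$ is the orthogonal projection of $D_{i-1}$ onto $A_{t_i}$. Put
$$\mathrm{loss}(w)=\sum_{i=1}^l\|D_i-D_{i-1}\|^2 .$$
Let $\mathrm{loss}_u(w)$ be the loss of the initial segment of $w$ that ends at its first letter $\ge u$. The *value* of the configuration is
$$\inf_{w\text{ random}}\ \max_u\frac{\mathbb E\,\mathrm{loss}_u(w)}{o_u}=\max_q\ \inf_w\sum_u q_u\frac{\mathrm{loss}_u(w)}{o_u}. \tag{2}$$
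Here words contain the letter $L$, random words have finite support, and $q$ ranges over probability vectors. We let $\kappa$ be the supremum of the values of all configurations.

The equality in (2) is the minimax theorem. A configuration is *orthogonal* if each $A_t$ is the single point $\sqrt{o_t}\,e_t$, with $e_1,\dots,e_L$ orthonormal. Finally,
$$\rho_*=\min_{r>1}\frac{r+1}{\ln r}=3.5911\ldots,$$
and the minimum is attained at $r=\rho_*$.

**Lemma 1.** *For a word $w=(t_1,\dots,t_l)$, let $R_i$ be the point of $A_{t_i}$ nearest to $0$, and let $S_j=\sum_{i\le j}\|R_i\|^2$. Then*
$$\mathrm{loss}(w)\le\big(\sqrt{S_l}+\sqrt{S_{l-1}}\big)^2 .$$
*If $\langle D_{i-1},R_i\rangle\ge0$ for all $i$, then $\mathrm{loss}(w)\le S_l+S_{l-1}$.*

*Proof of Lemma 1.* Let $P_i$ project onto the direction space of $A_{t_i}$ and put $B_i=(I-P_i)D_{i-1}$. Then $D_i=R_i+P_iD_{i-1}$ is an orthogonal sum. Hence
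$$D_i-D_{i-1}=R_i-B_i,\qquad \|D_i\|^2=\|R_i\|^2+\|D_{i-1}\|^2-\|B_i\|^2. \tag{3}$$
Summing gives $\sum_i\|B_i\|^2=S_l-\|D_l\|^2\le S_{l-1}$. The first claim follows from the triangle inequality for the sequences $(R_i)$ and $(B_i)$. The second follows by expanding the squares, because $\langle R_i,B_i\rangle=\langle R_i,D_{i-1}\rangle$. □

Given $r>1$ and an offset $\theta\in[0,1)$, consider the thresholds $\tau_i=r^{i+\theta}$, $i\in\mathbb Z$. Let $\tau(u)$ be the least threshold that is at least $o_u$. The *geometric word* runs through the thresholds from $\min_u\tau(u)$ to $\max_u\tau(u)$. For each $\tau_i$ it lists the largest $t$ with $o_t\le\tau_i$.

**Lemma 2.** *The geometric word satisfies*
$$\mathrm{loss}_u\le\frac{(\sqrt r+1)^2}{r-1}\,\tau(u).$$
*Under the sign condition of lemma 1, $(\sqrt r+1)^2$ can be replaced by $r+1$. For uniform $\theta$ we have $\mathbb E\,\tau(u)=o_u(r-1)/\ln r$. In particular $\kappa\le9/\ln4$.*

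*Proof of Lemma 2.* The letter listed for $\tau(u)$ is at least $u$. For the segment ending there, $S_l\le\tau(u)r/(r-1)$ and $S_{l-1}\le\tau(u)/(r-1)$, so lemma 1 applies. For uniform $\theta$, the number $\log_r(\tau(u)/o_u)$ is uniform in $[0,1)$. The last claim follows by taking $r=4$. □

**Lemma 3.**

i) *There are orthogonal configurations with integer $o_t$ and value at least $\rho_*-\varepsilon$, for every $\varepsilon>0$.*

ii) $\kappa\ge4.2$.

*Proof of Lemma 3.* Let $o_t=\gamma^t$ with $\gamma>1$ rational. In case i) put $\rho=\rho_*$ and $a_t=\sqrt{o_t}\,e_t$. A final rescaling makes the $o_t$ integers.

In case ii) put $\rho=4.2$. Define a function $g_t$ on $(0,o_L]$ by
$$g_t=0.8\ \text{ on }(0.4o_t,\,o_t],\qquad g_t=-1\ \text{ on }(0.1o_t,\,0.4o_t],\qquad g_t=0\ \text{ elsewhere.}$$
We work in the direct sum of $\mathbb R^L$ and the space of step functions with these breakpoints, with the $L^2$ norm. Let $a_t=(\sqrt{0.316\,o_t}\,e_t,\ g_t)$, so that $\|a_t\|^2=o_t$. Let $A_t$ be $a_t$ plus all step functions that vanish on $(0,o_t]$. Projecting onto $A_t$ overwrites the $\mathbb R^L$ part and the values on $(0,o_t]$, and leaves the other values unchanged.

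We first check that in both cases, for $t<t'$ and $x=o_{t'}/o_t$,
$$\|a_t-a_{t'}\|^2\ge\rho\,o_t\ln x. \tag{4}$$
In case i) this reads $1+x\ge\rho_*\ln x$. In case ii), integrating $g_tg_{t'}$ gives
$$\frac{\|a_t-a_{t'}\|^2}{o_t}=\begin{cases}-1.72+2.352x&1<x\le2.5,\\ 1.16+1.2x&2.5\le x\le4,\\ 2.6+0.84x&4\le x\le10,\\ 1+x&x\ge10.\end{cases}$$
A line $c+bx$ lies above $\rho\ln x$ whenever $c\ge\rho(\ln(\rho/b)-1)$. For the first three lines the right side is less than $-1.76$, $1.07$ and $2.56$, respectively. The fourth line lies above the third for $x\ge10$. This proves (4).

Call a letter of a word a *record* if it exceeds all earlier letters. At a record $t$ the walk is at $a_t$. We claim that between consecutive records $t<t'$ it loses at least $\|a_t-a_{t'}\|^2$, and we argue for each coordinate separately. If a real sequence goes from one value to another without taking a value strictly between them, one of its steps is at least as long as their distance. Each coordinate of $\mathbb R^L$ takes only two values. The function value at $z$ lies in $\{0.8,0,-1\}$, so only a passage between $0.8$ and $-1$ needs attention. Such a passage requires $g_t(z)=0.8$. Then each letter $s\le t$ either leaves the value at $z$ unchanged or writes $0.8$ again, so $0$ is not visited. The claim follows.

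Let $0=s_0<s_1<\dots<s_m=L$, where $s_1,\dots,s_m$ are the records. Let $c_i$ be the loss incurred in going from $s_{i-1}$ to $s_i$. By (4), $c_i\gamma^{-s_{i-1}}\ge\rho(s_i-s_{i-1})\ln\gamma$ for $i\ge2$. Also $c_1=\gamma^{s_1}\ge\rho s_1\ln\gamma-2$. The amount $c_i$ counts in $\mathrm{loss}_u$ exactly when $u>s_{i-1}$. Keeping only the terms with $s_{i-1}\le L-\sqrt L$, we get
$$\sum_{u=1}^L\frac{\mathrm{loss}_u}{o_u}=\sum_ic_i\gamma^{-s_{i-1}}\frac{1-\gamma^{s_{i-1}-L}}{\gamma-1}\ge\frac{1-\gamma^{-\sqrt L}}{\gamma-1}\Big(\rho(L-\sqrt L)\ln\gamma-2\Big).$$
Take $q$ uniform in (2), and let $L\to\infty$ and then $\gamma\to1$. □

## 3. Sum of Squares Error

**Theorem 4** (Randomized Price of Sum of Squares Error). *The randomized price equals $\kappa$, and $4.2\le\kappa\le9/\ln4$. Restricted to binary datasets, it equals $\rho_*$.*

We prove the upper bounds in section 3.1 and the lower bounds in section 3.2.

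### 3.1. From words to chains

Let $\mathcal O_1,\dots,\mathcal O_L$ be clusterings of $\mathbf X$ with matrices $\mathbf H_1,\dots,\mathbf H_L$. In $\mathbb R^{n\times d}$ define
$$A_t=\{\mathbf X-\mathbf Y:\ \mathbf H_t\mathbf Y=\mathbf Y\},\qquad o_t=\mathrm{dist}(0,A_t)^2=\mathrm{SSE}(\mathcal O_t). \tag{5}$$

**Lemma 5.** *For every word $(t_1,\dots,t_l)$ there are random clusterings $\Pi_1=\mathcal O_{t_1},\Pi_2,\dots,\Pi_l$, each a coarsening of the previous one, such that*
$$|\Pi_i|\le|\mathcal O_{t_i}|,\qquad \mathbb E\,\mathrm{SSE}(\Pi_i)\le\mathrm{loss}(t_1,\dots,t_i).$$
*If $\mathbf X$ is binary, every word satisfies the sign condition of lemma 1.*

*Proof of Lemma 5.* Put $\mathbf Y_i=\mathbf H_{t_i}\cdots\mathbf H_{t_1}\mathbf X$. The walk is $D_i=\mathbf X-\mathbf Y_i$. By Pythagoras its loss up to step $i$ is $\|\mathbf X\|^2-\|\mathbf Y_i\|^2$.

Independently for every $i<l$, let each cluster of $\mathcal O_{t_i}$ pick one of its points uniformly. Its *successor* is the cluster of $\mathcal O_{t_{i+1}}$ containing that point. The first *state* of a point $x$ is its cluster in $\mathcal O_{t_1}$, and each later state is the successor of the previous one. Let $\Pi_i$ group together the points with the same $i$-th state. These clusterings are nested and have the required sizes.

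The rows of $\mathbf Y_i$ are constant on each cluster of $\mathcal O_{t_i}$. Call this row the *center* of the state. The $i$-th state of $x$ is distributed as the cluster of a point drawn from row $x$ of the doubly stochastic matrix $\mathbf M=\mathbf H_{t_1}\cdots\mathbf H_{t_{i-1}}$. So the expected total squared distance from the points to the centers of their states is
$$\|\mathbf X\|^2+\|\mathbf Y_i\|^2-2\langle\mathbf X,\mathbf M\mathbf Y_i\rangle=\|\mathbf X\|^2-\|\mathbf Y_i\|^2, \tag{6}$$
where we used $\langle\mathbf X,\mathbf M\mathbf Y_i\rangle=\langle\mathbf Y_{i-1},\mathbf Y_i\rangle=\|\mathbf Y_i\|^2$. Replacing the centers by centroids cannot increase the cost.

If $\mathbf X$ is binary, the entries of $\mathbf Y_{i-1}$ and of $\mathbf H_{t_i}\mathbf X$ lie in $[0,1]$. Hence $D_{i-1}$ and $R_i=\mathbf X-\mathbf H_{t_i}\mathbf X$ are both nonnegative where $\mathbf X$ is $1$, and both nonpositive where it is $0$. □

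*Proof of Theorem 4, upper bounds.* Let $L=n-1$ and let $\mathcal O_t$ be optimal with $n-t$ clusters. Lemma 5 turns any word $w$ containing $L$ into a random chain with $\mathbb E\,\mathrm{SSE}(\mathcal C_K)\le\mathrm{loss}_{n-K}(w)$. Since $o_{n-K}=\mathrm{OPT}_K$, the price is at most $\kappa$. For binary data, lemma 2 with $r=\rho_*$ gives the ratio $(r+1)/\ln r=\rho_*$. □

The geometric word needs only the clusterings $\mathcal O_t$ and their errors. If they come from an $\alpha$-approximation algorithm, the same construction has expected ratio at most $9\alpha/\ln4$.

### 3.2. From configurations to datasets

Let a group be generated by subgroups $Z_1,\dots,Z_L$. A product $z_1\cdots z_l$ is *reduced*, with word $(t_1,\dots,t_l)$, if $z_i\in Z_{t_i}\setminus\{1\}$ and consecutive letters differ. We write $\bar w$ for the reversal of a word $w$.

**Lemma 6.** *Fix a configuration, integers $R\ge1$ and $N_1,\dots,N_L\ge2$, and $\delta>0$. There are a finite group $G$, generated by cyclic subgroups $Z_t$ of order $N_t$, and a map $F$ from $G$ to a Euclidean space with the following properties. For every $g\in G$ and every reduced product $z$ whose word $w$ has between $1$ and $R$ letters:*

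i) $z\ne1$;

ii) *if $w=(t)$, then $\|F(g)-F(gz)\|^2\le2o_t+2\delta$;*

iii) *if $w$ has a letter $\ge u$, then $\|F(g)-F(gz)\|^2\ge\mathrm{loss}_u(w)+\mathrm{loss}_u(\bar w)-2\delta$.*

*Proof of Lemma 6.* We make three approximations. Each concerns finitely many words and can be made arbitrarily accurate.

*Linear subspaces.* Add one coordinate. Put $v=(T,0)$ and let $P_t$ project onto the span of $\{T\}\times A_t$. This span is the orthogonal sum of the direction space of $A_t$ and the line through $(T,a)$, where $a$ is the point of $A_t$ nearest to $0$. By induction, $P_{t_i}\cdots P_{t_1}v=(T,D_i)+o(1)$ as $T\to\infty$. By Pythagoras,
$$\|v\|^2-\|P_{t_l}\cdots P_{t_1}v\|^2\longrightarrow\mathrm{loss}(t_1,\dots,t_l).$$
Fix a large $T$.

*Clusterings.* Let $\xi$ be a standard Gaussian vector. The map $y\mapsto\langle y,\xi\rangle$ is an isometry into $L^2$, and conditional expectation given $P_t\xi$ sends $\langle y,\xi\rangle$ to $\langle P_ty,\xi\rangle$. Condition instead on finite $\sigma$-fields increasing to the one generated by $P_t\xi$. By martingale convergence these contractions converge strongly, and so do their products. Next approximate $\langle v,\xi\rangle$ by a function with finitely many values.

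We now have a finite probability space. Approximate its probabilities by rationals, split its atoms into equally likely elements, and rescale the function. We obtain a finite set $\Omega$, clusterings of $\Omega$ with matrices $\mathbf H_t$, and $f\in\mathbb R^\Omega$ such that
$$\|f\|^2-\|\mathbf H_{t_l}\cdots\mathbf H_{t_1}f\|^2\ \text{ is arbitrarily close to }\ \mathrm{loss}(t_1,\dots,t_l)\qquad(l\le R). \tag{7}$$

*Permutations.* Replace each element of $\Omega$ by $M$ copies, where $M$ is a multiple of every $N_t$, and divide $f$ by $\sqrt M$. Independently for each $t$, choose a uniform permutation $\pi_t$ among those whose cycles all have length $N_t$ and lie inside clusters of the $t$-th clustering. Take one copy of the enlarged set for each possible choice of $(\pi_1,\dots,\pi_L)$, and let these permutations act on the right on that copy. Let $G$ be the permutation group generated on the union of the copies, with $Z_t$ generated by $\pi_t$. Let $F(g)$ list the numbers $f(\omega g)$, divided by the square root of the number of choices. Then
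$$\|F(g)-F(gz)\|^2=\mathbb E\sum_\omega\big(f(\omega)-f(\omega z)\big)^2 .$$

Follow $\omega,\omega z_1,\omega z_1z_2,\dots$, exposing a cycle only when it is needed. The number of exposed elements is bounded independently of $M$, and consecutive letters differ. So, with probability $1-O(1/M)$, every step uses a new cycle and ends at a new element. Up to total variation $O(1/M)$, that element is uniform in the relevant cluster. For large $M$ this proves i), and it shows that
$$\|F(g)-F(gz)\|^2\longrightarrow2\|f\|^2-2\langle f,\mathbf H_{t_1}\cdots\mathbf H_{t_l}f\rangle\qquad(M\to\infty).$$
With $l=1$ and (7) we get ii).

For iii), let $i\le j$ be the first and last positions of letters $\ge u$. Put $f'=\mathbf H_{t_i}\cdots\mathbf H_{t_1}f$ and $f''=\mathbf H_{t_j}\cdots\mathbf H_{t_l}f$. The inner product above equals $\langle f',\mathbf Bf''\rangle$ for a possibly empty product $\mathbf B$ of projections. When $i=j$ this uses $\mathbf H_{t_i}^2=\mathbf H_{t_i}$. It is therefore at most $(\|f'\|^2+\|f''\|^2)/2$, and (7) gives iii). □

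**Theorem 7** (Simulation of a Configuration). *Let a configuration have value greater than $\rho>0$, and let $\beta\ge1$ be an integer. There are a dataset, integers $n>K_1>\dots>K_L$ and a probability vector $q$ such that every chain satisfies*
$$\sum_uq_u\frac{\mathrm{SSE}(\mathcal C_{\beta K_u})}{\mathrm{OPT}_{K_u}}\ge\rho .$$
*If the configuration is orthogonal with integer $o_t$, the dataset can be taken binary.*

*Proof of Theorem 7.* **Parameters.** Choose $\rho'$ strictly between $\rho$ and the value. By (2) and a small perturbation, there is a strictly positive $q$ with $\sum_uq_u\mathrm{loss}_u(w)/o_u\ge\rho'$ for every word containing $L$. Put $\Lambda=\max_u\rho'o_u/q_u$ and $\ell_u=\min(\mathrm{loss}_u,\Lambda)$. We still have
$$\sum_uq_u\ell_u(w)/o_u\ge\rho'. \tag{8}$$
Let $o=\min_to_t$ and let $\eta,\delta>0$ be small. In the binary case take $\eta=1$ instead. Choose an integer $R\ge2\Lambda/(\eta o\delta)$. Then choose $2\le N_1<\dots<N_L$ successively so that
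$$N_u\ge\beta m_u/\delta,\qquad m_u=(R+1)^2\max(L,N_1,\dots,N_{u-1})^R .$$
Take $G$ and $F$ from lemma 6.

**The dataset.** The *base graph* joins each $g\in G$, for each $t$, to the coset $gZ_t$. This coset and this edge have *level* $t$. The graph is connected, and by lemma 6 i) it has no cycle with at most $2R$ edges.

Say that a set $x$ of edges *lies over* a vertex $v$ if its set of odd-degree vertices is $\{1\}\triangle\{v\}$. The *covering graph* has these edge sets as vertices. It joins $x$ to $x\triangle\{e\}$ for each edge $e$ at $v$. Its vertices over group elements are called *points*, and those over cosets are called *hubs*. Each point is adjacent to one hub of each level, and a hub of level $t$ is adjacent to $N_t$ points.

Represent a point $x$ over $g$ by the vector
$$\Big(F(g),\ \big(\sqrt{\eta\,o_{\mathrm{level}(e)}}\ \mathbf 1[e\in x]\big)_e\Big).$$
In the binary case omit $F(g)$, and replace the coordinate of $e$ by $o_{\mathrm{level}(e)}$ copies of the bit $\mathbf 1[e\in x]$. Let $n$ be the number of points and let $K_t=n/N_t$. We need three properties.

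(a) $\mathrm{OPT}_{K_t}\le n((1+\eta)o_t+\delta)$, and $\mathrm{OPT}_{K_t}\le no_t$ in the binary case. To see this, cluster the points by their hubs of level $t$ and use (1) and lemma 6 ii).

(b) Points $x,y$ at graph distance greater than $R$ satisfy $\|x-y\|^2\ge\eta oR$. Indeed, if $x\triangle y$ had at most $R$ edges, it would be acyclic with at most two odd vertices, and hence a path. Toggling its edges in order would lead from $x$ to $y$ in at most $R$ steps.

(c) Suppose a path with at most $2R$ edges joins two points $x,y$, and the word $w$ of its hub levels has a letter $\ge u$. Then
$$\|x-y\|^2\ge\ell_u(w)+\ell_u(\bar w)-2\delta.$$
In general this is lemma 6 iii). In the binary case the path projects to a path of the base graph, so $\|x-y\|^2=2\sum_io_{t_i}$. In an orthogonal configuration an initial segment with $j$ letters has loss $2\sum_{i<j}o_{t_i}+o_{t_j}$. The two segments that define $\mathrm{loss}_u(w)$ and $\mathrm{loss}_u(\bar w)$ share at most their last letter, so (c) holds here too.

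**A word for each point.** Fix a chain and put $\Pi_u=\mathcal C_{\beta K_u}$. Each $\Pi_u$ refines $\Pi_L$. We show that
$$\sum_uq_u\frac{\mathrm{SSE}(\Pi_u)}{no_u}\ge\rho'-\frac{(4\Lambda+1)\delta}{o}. \tag{9}$$
Together with (a), this proves the theorem once the small parameters are small enough.

We may assume $\mathrm{SSE}(\Pi_L)\le n\Lambda$, since otherwise the term $u=L$ alone gives (9). In each cluster of $\Pi_L$, choose as *root* a point minimizing the total squared distance to the cluster. By (1) these totals add up to at most $2n\Lambda$. Call a point *near* if it is within graph distance $R$ of its root. By (b), at most $\delta n$ points are not near.

Fix a breadth-first tree of the covering graph from each root. For a near point $x$, let $w_x$ list the hub levels on the tree path from $x$ to its root, followed by the letter $L$. For the other points put $w_x=(L)$. The word $w_x$ does not depend on $u$. This is where the nesting of the clusterings is used.

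**Counting.** Fix $u$. For near points $x,y$ with the same root, say that $x$ is *clear of* $y$ if the tree path from $x$ to their lowest common ancestor, inclusive, contains a hub of level $\ge u$.

For a given $y$, at most $m_u$ near points with the same root are not clear of $y$. Indeed, there are at most $R+1$ possible ancestors. From the ancestor, such a point is reached in at most $R$ steps through vertices of degree at most $\max(L,N_1,\dots,N_{u-1})$.

Draw $x$ uniformly, and draw $y$ uniformly from the cluster of $x$ in $\Pi_u$. The distribution of $(x,y)$ is symmetric. The probability that both are near and $x$ is not clear of $y$ is at most $m_u|\Pi_u|/n\le\delta$. So with probability at least $1-4\delta$, both are near and each is clear of the other.

In that event, the word of the tree path from $x$ to $y$ agrees with $w_x$ up to the first letter $\ge u$. Its reversal agrees with $w_y$ in the same way. By (c) and (1),
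$$\frac{\mathrm{SSE}(\Pi_u)}n=\frac12\mathbb E\|x-y\|^2\ge\mathbb E\,\ell_u(w_x)-4\delta\Lambda-\delta .$$
Multiplying by $q_u/o_u$, summing over $u$ and using (8) gives (9). □

*Proof of Theorem 4, lower bounds.* Apply theorem 7 with $\beta=1$ and take the expectation over a random chain. Some $K_u$ has expected ratio at least $\rho$. Hence the randomized price is at least $\kappa$, and by lemma 3 i) it is at least $\rho_*$ on binary data. The numerical bounds on $\kappa$ are lemmas 2 and 3 ii). □

### 3.3. Deterministic chains

Lemma 5 bounds an expectation at each $K$, and a single outcome need not satisfy all these bounds. We give two ways to remove the randomness.

**Theorem 8.** *The deterministic price is at least $\kappa\ge4.2$ and at most $12+8\sqrt2$.*

*Proof of Theorem 8.* The lower bound follows from theorem 4. For the upper bound, let $\Pi$ and $\mathcal O$ be clusterings with errors $c$ and $s$. Apply lemma 5 and (3) to the two-letter word that visits $\Pi$ and then $\mathcal O$. Some outcome is a coarsening of $\Pi$ with at most $|\mathcal O|$ clusters and error at most $c+(\sqrt c+\sqrt s)^2$.

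Put $r=4+2\sqrt2$ and $\tau_i=r^i$. Start from $\bot$, at a threshold below $\mathrm{OPT}_{n-1}$. Obtain $\Pi_i$ from $\Pi_{i-1}$ by the step above, with $\mathcal O$ a clustering with fewest clusters among those of error at most $\tau_i$. If $\mathrm{SSE}(\Pi_{i-1})\le\tau_i/2$, then $\mathrm{SSE}(\Pi_i)\le(2+\sqrt2)\tau_i=\tau_{i+1}/2$, so this bound holds for all $i$.

If $\tau_{i-1}<\mathrm{OPT}_K\le\tau_i$, then $\Pi_i$ has at most $K$ clusters. Its error is at most $(r^2/2)\,\mathrm{OPT}_K=(12+8\sqrt2)\,\mathrm{OPT}_K$. □

**Theorem 9.** *For every dataset and every integer $m\ge1$, some chain satisfies*
$$\mathrm{SSE}(\mathcal C_{(m+1)K})\le4^{1/m}\frac9{\ln4}\,\mathrm{OPT}_K\qquad\text{for all }K.$$
*For binary data the factor can be replaced by $\rho_*^{1+1/m}$. For no fixed $m$ can a factor below $\kappa$ be guaranteed, or a factor below $\rho_*$ on binary data.*

*Proof of Theorem 9.* The last claim follows from theorem 7 with $\beta=m+1$ and lemma 3 i).

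For the upper bounds, let $\mathcal O_t$ be optimal with $n-t$ clusters, and take $r=4$ or, for binary data, $r=\rho_*$. Consider the geometric words with offsets $0,1/m,\dots,(m-1)/m$. The average of $\tau(u)/o_u$ over these offsets is at most
$$\frac1m\sum_{i=1}^mr^{i/m}\le r^{1/m}\,\frac{r-1}{\ln r}.$$

Let each point choose an offset uniformly and follow the states of lemma 5. Its state at *stage* $K$ consists of its offset and its state at the first letter $\ge n-K$. There are at most $mK$ states at stage $K$. As $K$ decreases, the state of a point evolves by Markov transitions that are the same for all points. Let $c_K$ be the expected total squared distance from the points to their centers at stage $K$. By (6) and lemma 2, $c_K$ satisfies the required bound.

We process $K=n-1,\dots,1$, starting from $\bot$. We maintain a clustering and, for each cluster, a distribution on the states of stage $K$. The invariant is that starting the points from these distributions gives expected cost $c_{K'}$ at every stage $K'\le K$.

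The invariant imposes $K$ linear equations on a product of simplices. Move to a vertex of the resulting polytope. At a vertex, all but at most $K$ of the distributions are concentrated on a single state. Merge the clusters that are concentrated on the same state, which preserves the invariant. At most $mK+K$ clusters remain. Their total error is at most $c_K$, because a centroid is at least as good as any random center. Finally, apply the transition to stage $K-1$ and continue. □

## 4. Decrease of the Sum of Squares Error

Let $\Delta(\mathcal C)=\mathrm{SSE}(\top)-\mathrm{SSE}(\mathcal C)$ and $\Delta_K=\mathrm{OPT}_1-\mathrm{OPT}_K$. These differences can be a small part of the error, and then section 3 says nothing about them.

**Theorem 10** (Price of the Decrease). *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.*

i) *Every dataset with at most $n$ points has a chain with $\Delta(\mathcal C_K)\ge c\,\dfrac{\log\log n}{\log n}\,\Delta_K$ for all $K$.*

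ii) *On some binary dataset with at most $n$ points, every random chain has $\mathbb E\,\Delta(\mathcal C_K)\le C\,\dfrac{\log\log n}{\log n}\,\Delta_K$ for some $K\ge2$.*

*Proof of Theorem 10.* **i)** Center the data and put $g(S)=\|\sum_{x\in S}x\|^2/|S|$. Then $\Delta(\mathcal C)=\sum_{S\in\mathcal C}g(S)$, and for every vector $\mu$,
$$g(S)\ge\sum_{x\in S}\big(2\langle x,\mu\rangle-\|\mu\|^2\big). \tag{10}$$
Given disjoint sets, split them off one at a time in decreasing order of $g$. In the resulting chain, $\Delta(\mathcal C_K)$ is at least the sum of the $K-1$ largest values of $g$. For $K\ge2$ this is at least half the sum of the $K$ largest. It remains to choose the sets.

*Groups.* Let $x^*$ be a point of largest norm and let $\nu=\|x^*\|^2$. For $K\ge2$ we have $\nu\le\Delta_K\le n\nu$. Put $r=\lceil\sqrt{\ln n}\rceil$ and $L=\lfloor2\ln n/\ln r\rfloor+1$. Divide the values $K\ge2$ into at most $L$ groups, within each of which $\Delta_K/K$ varies by a factor of at most $r$.

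Let $K_i$ be the largest member of group $i$, and fix an optimal clustering with $K_i$ clusters. If $\mu$ is the centroid of $x$ in this clustering, put
$$v_i(x)=\max\big(0,\,2\langle x,\mu\rangle-\|\mu\|^2\big)\le\nu.$$
We extend $v_i$ additively to sets. Its total $V_i$ is at least $\Delta_{K_i}$.

*Fractional allocation.* Divide these $K_i$ clusters into at most $r$ batches, each with at most $\lceil K_i/r\rceil$ clusters. Discard the batches of value less than $V_i/(2r)$. The remaining ones have total value $V_i'\ge V_i/2$.

Independently for each $i$, choose a remaining batch $B_i$ with probability $v_i(B_i)/V_i'$. Give group $i$ the share $V_i'/(L\,v_i(B_i))$ of every point of $B_i$. Group $i$ then holds value exactly $V_i'/L$. Its share of any given point is at most $2r/L\le1$ and has expectation at most $1/L$.

Call a point *overloaded* if its shares add up to more than $3$. Conditionally on $B_i$, this requires the other groups to hold more than $2$. By the Chernoff bound, that has probability at most $e^{-L/(6r)}$. For large $n$ we have $2Le^{-L/(6r)}<1$. By Markov's inequality and a union bound, there is an outcome in which no group has more than half of its value on overloaded points. Delete the shares of those points and divide the other shares by $3$. Now every point has total share at most $1$, and group $i$ holds value at least $V_i/(12L)$.

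*Rounding.* We round as in (Bezáková & Dani, 2005). Sort the shares of group $i$ by decreasing $v_i$ and cut them into consecutive slots of mass $1$, the last possibly incomplete. The full slots of all groups are fractionally matched to points, so they can be matched integrally. The point matched to a slot is worth at least the whole next slot. Thus each group loses at most the value of its first slot, which is at most $\nu$.

Remove $x^*$ and the points of zero value from each group's allocation. This leaves disjoint sets $T_i\subseteq B_i$ with $v_i(T_i)\ge V_i/(12L)-2\nu$. Our sets are $\{x^*\}$ and the nonempty intersections of each $T_i$ with the clusters of $B_i$.

Let $K$ belong to group $i$ and put $\theta=\min(1,K/\lceil K_i/r\rceil)$. Since $\Delta_K\le V_i$ and $\Delta_K/K\le rV_i/K_i$, we have $\theta V_i\ge\Delta_K/2$. By (10), the $K$ largest values of $g$ add up to at least
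$$\max\big(\nu,\ \theta\,v_i(T_i)\big)\ge\max\Big(\nu,\ \frac{\Delta_K}{24L}-2\nu\Big)\ge\frac{\Delta_K}{72L}.$$
Since $L=O(\log n/\log\log n)$, this proves i).

**ii)** Let $L\ge2$ be a power of two and let $Q=(2L)^{L+1}$. Take the $N=Q^2$ points of the plane over the field with $Q$ elements, and fix $L$ distinct directions. Let $\mathcal O_j$ cut every line of the $j$-th direction into $(2L)^j$ equal parts, so that it has $k_j=Q(2L)^j$ clusters. Two distinct points lie together in at most one $\mathcal O_j$.

Represent a point by concatenating, over $j$, $2^j$ copies of the indicator vector of its cluster in $\mathcal O_j$. Then $\mathbf X\mathbf X^t=N\sum_j2^j\mathbf H_{\mathcal O_j}/k_j$, and so
$$\frac{\Delta(\mathcal C)}N=\sum_j2^j\Big(p_j(\mathcal C)-\frac1{k_j}\Big),\qquad p_j(\mathcal C)=\frac{\mathrm{Tr}(\mathbf H_{\mathcal C}\mathbf H_{\mathcal O_j})}{k_j}.$$
All the terms are nonnegative, so $\Delta_{k_i}\ge\Delta(\mathcal O_i)\ge2^{i-1}N$.

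The number $p_j(\mathcal C)$ does not decrease under refinement, and it is at most $|\mathcal C|/k_j$. It is also the probability that the random pair $x,y$ in (1) lies in one cluster of $\mathcal O_j$. Fix a chain and write $p_j=p_j(\mathcal C_{k_L})$. Since $x=y$ has probability $k_L/N$, we have $\sum_jp_j\le1+Lk_L/N=3/2$. Therefore
$$\sum_{i=1}^L\frac{\Delta(\mathcal C_{k_i})}{\Delta_{k_i}}\le2\sum_{i=1}^L\Big(\sum_{j\le i}2^{j-i}p_j+\sum_{j>i}L^{i-j}\Big)\le2\Big(3+\frac L{L-1}\Big)\le10 .$$
For a random chain, some $k_i$ thus has expected ratio at most $10/L$. The largest admissible $L$ with $(2L)^{2L+2}\le n$ is of order $\log n/\log\log n$. □

As a final remark, consider the graph with loops whose weight matrix is the $\mathbf X\mathbf X^t$ of part ii). It is regular, so with $\mathrm{NCUT}(\mathcal C)=\sum_{S\in\mathcal C}\mathrm{cut}(S,\bar S)/\mathrm{vol}(S)$, the normalized association $|\mathcal C|-\mathrm{NCUT}(\mathcal C)$ is proportional to $\sum_j2^jp_j(\mathcal C)$. The same calculation shows that part ii) also holds for normalized association.

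## 5. Discussion

For the Sum of Squares Error, the worst-case cost of using a random chain is exactly a problem of Linear Algebra. Indicator matrices of clusterings can imitate arbitrary projections, and merging along a suitable random product of these matrices is optimal in the worst case. On binary data the residuals of different clusterings are never negatively correlated, and the price is $\rho_*$. On real data they can be, and the price is strictly larger.

For model validation, the error and its decrease behave differently. Some chain always reproduces all the optimal errors up to a constant factor. Yet there are datasets on which every chain understates the explained variance by a factor of order $\log n/\log\log n$ at some $K$. The index of Caliński & Harabasz (1974), which for fixed $K$ is proportional to $\Delta/\mathrm{SSE}$, is then understated by at least the same factor. This loss comes from the lattice and cannot be removed by a better hierarchical algorithm.

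Two questions remain open: the numerical value of $\kappa$ within $[4.2,\,9/\ln4]$, and whether the deterministic price with exactly $K$ clusters also equals $\kappa$.
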